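# The Limits of Spectral Shifting: A Cube-Root Law for SPSD Matrix Approximation via Column Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral shifting (SS) model of Wang, Luo, and Zhang approximates an $n\times n$ symmetric positive semidefinite (SPSD) matrix using $c$ selected columns and a multiple of the identity. They prove that the shift helps when the tail eigenvalues are large, but they give no lower bound for the model. We determine how much the shift can achieve in the worst case.

First, we establish a lower bound. For $k\ll c\ll n$, there is a Gaussian kernel matrix on which the squared Frobenius error, divided by that of the best rank-$k$ approximation, is at least
$$1+(2-o(1))\frac kc-(2+o(1))\sqrt{\frac cn}.$$
This holds for all choices of columns and shifts. It still holds if the identity is replaced by any diagonal matrix plus $O(nc)$ arbitrary entries. Second, we prove a matching closed-form upper bound for every SPSD matrix. It follows that $(1+o(1))\,n^{1/3}k^{2/3}$ columns are necessary and sufficient for SS to be as accurate as the rank-$k$ truncated SVD. Without the shift, at least about $\sqrt{2nk}$ columns are needed. Third, for SS without its optional initial shift, we find the exact threshold when $k=1$ and the asymptotic threshold when $k$ is a fixed fraction of $n$ below one third.

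## 1 Introduction

Kernel methods are often made affordable by replacing the $n\times n$ kernel matrix $K$ with an approximation $CUC^T$, where $C$ holds $c\ll n$ columns of $K$. The Nyström method (Williams and Seeger, 2001) is the best-known example. Choosing $U$ to minimize the Frobenius error gives the *prototype model*.

Wang, Luo, and Zhang (2016), henceforth WLZ, showed that the prototype model comes within a factor $1+\epsilon$ of the best rank-$k$ error with $O(k/\epsilon)$ columns, and that this order is optimal. They then proposed the *spectral shifting* model
$$K\approx \bar CU\bar C^T+\delta I_n,$$
where $\bar C$ holds columns of $K-\bar\delta I_n$. The *initial shift* $\bar\delta$ is optional. The model stores one more number than the prototype model, and linear systems remain as easy to solve.

**Lower Bounds.** The hard instance of WLZ for the prototype model is a rank-$k$ matrix plus a multiple of the identity. SS recovers it exactly from $k$ columns, so it says nothing about the limits of SS.

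**Upper Bounds.** WLZ measure the benefit of the shift by the mean of the tail eigenvalues. Their improvement is negligible when the tail has low rank, and it requires the initial shift. They note that the improvement obtained without that step is unknown (WLZ, Section 7.1).

One might expect a single extra parameter to be useless in the worst case, because padding $K$ with zeros makes the shift ineffective. However, padding also makes the tail easier for the columns to capture. Suppose $K$ has $k$ huge eigenvalues, about $r$ equal small ones, and zeros elsewhere. The error ratio is then roughly
$$1+\frac{2k}{c}-\frac cr-\frac rn .$$
The term $2k/c$ is the cost of estimating the top eigenvectors from $c$ columns. The columns capture a fraction $c/r$ of the tail, and the shift removes a fraction $r/n$. These two gains sum to at least $2\sqrt{c/n}$, which balances the cost at $c=n^{1/3}k^{2/3}$. We prove that this calculation gives the true worst case, including its constants.

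### 1.1 Contributions

#### 1.1.1 Contributions: Lower Bounds

Theorem 1 applies to SS with any initial shift, and to all diagonal and sufficiently sparse corrections. It implies that $(1-o(1))n^{1/3}k^{2/3}$ columns are needed to match the truncated SVD, even if $o(n^{5/3}k^{1/3}/\log(n/k))$ further entries may be corrected freely. Theorem 2 gives sharper bounds for SS without the initial shift.

#### 1.1.2 Contributions: A Matching Upper Bound

Theorem 3 bounds the error of SS with volume sampling for all $k<c<n$. In particular, $k+\lceil n^{1/3}k^{2/3}\rceil$ columns suffice to match the truncated SVD of *every* SPSD matrix, and no initial shift is needed. For $n=10^6$ and $k=100$ this is $2{,}255$ columns, whereas the prototype model can require more than $14{,}000$.

### 1.2 Paper Organization

Sections 2 and 3 fix the notation and the models. Section 4 states the lower bounds. Section 5 reviews related work and gives the upper bound and its consequences. The appendices contain the proofs.

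## 2 Notation

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K$, and let $K_k$ be its best rank-$k$ approximation. The *error ratio* of an approximation $\tilde K$ is
$$\|K-\tilde K\|_F^2\,/\,\|K-K_k\|_F^2 .$$
For a set $S$ of indices, $A_S$ consists of the rows of $A$ in $S$. For a set $\Omega$ of positions, $A|_\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere. We write $A^\dagger$ for the pseudoinverse and $\oplus$ for the block diagonal sum.

A *Gaussian kernel matrix* has entries $\exp(-\|x_i-x_j\|_2^2/2)$ for points $x_i$ in some Euclidean space. Logarithms are natural. We put $\phi(\nu)=\nu\log(3/\nu)$ and $\phi(0)=0$. This function is increasing and subadditive on $[0,1]$.

For $1\le k<c<n$ we define
$$m=c-k,\qquad a=1+\frac{2k}{m+1},\qquad b=\frac{m}{n-c},\qquad \rho=\big(\sqrt{a+b}-\sqrt b\big)^2. \tag{1}$$
Equivalently, $\rho$ is the positive solution of $\rho+2\sqrt{b\rho}=a$.

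## 3 SPSD Matrix Approximation Models

**The Prototype Model.** Let $\Pi=CC^\dagger$. The best approximation of the form $CUC^T$ is $\Pi K\Pi$. WLZ (Theorem 2) construct a matrix on which its error ratio is at least $\frac{n-c}{n-k}(1+\frac{2k}{c})$. This exceeds one unless $c(c+k)\ge2nk$.

**The Spectral Shifting Model.** SS minimizes $\|K-\bar CU\bar C^T-\delta I_n\|_F$ over $U$ and $\delta$. The resulting approximation is SPSD (WLZ, Theorem 6).

Suppose $\bar C$ has rank $c$, and let $\Pi=\bar C\bar C^\dagger$. The feasible approximations are the matrices $\Pi X\Pi+\delta(I-\Pi)$, and $X=K$ is optimal for every $\delta$. The squared SS error is therefore
$$\min_{\delta}\Big\{\|K\|_F^2-\|\Pi K\Pi\|_F^2-2\delta\operatorname{tr}\big((I-\Pi)K\big)+(n-c)\delta^2\Big\}. \tag{2}$$

Let $R(n,k,c)$ be the supremum, over SPSD matrices of rank greater than $k$, of the SS error ratio with $\bar\delta=0$ and the best $c$ columns. Define $\bar R(n,k,c)\le R(n,k,c)$ in the same way, with $\bar\delta$ also optimized.

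**Diagonal and Sparse Corrections.** More generally, consider $\bar CU\bar C^T+D$, where $\bar C$ holds columns of $K-D_0$, the matrix $D_0$ is diagonal, and $D$ is sparse. This class contains the faster SS model of WLZ and ensembles of SS models with $c$ columns in total. It also contains the diagonal and block diagonal corrections used for Gaussian processes (Snelson and Ghahramani, 2006; Quiñonero-Candela and Rasmussen, 2005).

**Table 1.** Worst-case comparison for $k\ll c\ll n$, omitting lower-order terms.

| Model | Error ratio | Columns for ratio 1 | Source |
|---|---|---|---|
| Prototype | $\ge 1+2k/c-c/n$ | $\ge\sqrt{2nk}$ | WLZ |
| SS | $\le 1+O(k/c)$ | no bound given | WLZ |
| SS, with or without initial shift | $1+2k/c-2\sqrt{c/n}$ | $n^{1/3}k^{2/3}$ | this paper |
| Any diagonal plus $O(nc)$ entries | $1+2k/c-2\sqrt{c/n}$ | $n^{1/3}k^{2/3}$ | this paper |

## 4 Theories

### 4.1 Lower Bound for Shifts and Sparse Corrections

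In the following theorem, every part of the approximation may be chosen with full knowledge of $K$. The proof is in Appendix A.

**Theorem 1 (Lower Bound).** *For every $\theta\in(0,1)$ there is $\zeta>0$ such that, whenever $1\le k\le c\le\zeta n$, some $n\times n$ Gaussian kernel matrix $K$ has the following property. Let $D_0$ be any diagonal matrix, let $\bar C$ be any $c$ columns of $K-D_0$, and let $U\in\mathbb R^{c\times c}$. Let $D$ have at most $\nu n^2$ nonzero off-diagonal entries, where $0\le\nu\le\zeta$. Then*
$$\frac{\|K-\bar CU\bar C^T-D\|_F^2}{\|K-K_k\|_F^2}\;\ge\;1+(2-\theta)\frac kc-(2+\theta)\sqrt{\frac cn}-5\phi(\nu).$$

SS is covered by $\nu=0$. Padding the WLZ instance with zeros does not prove the theorem, since its tail is diagonal and a suitable initial shift reveals its top eigenvectors. We instead spread the tail over a random subspace of dimension about $\sqrt{nc}$. A diagonal matrix then removes essentially no more of the tail than a multiple of the identity does.

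### 4.2 Lower Bounds without the Initial Shift

For $\bar\delta=0$ we can treat finite $n$, as well as ranks proportional to $n$. The proof is in Appendix B.

**Theorem 2.**

1. *If $c\ge2$ and $n>c^3-c^2+c$, then $R(n,1,c)>1$.*
2. *If $n\to\infty$ with $k/n\to\kappa\in(0,1/3)$ and $c/n\to\chi\in(\kappa,1)$, then $R(n,k,c)\ge\rho-o(1)$.*

## 5 Column Sampling Algorithms

### 5.1 Related Work

*Volume sampling* (Deshpande et al., 2006) selects $c$ columns with probability proportional to $\det(C^TC)$. It can be implemented in polynomial time (Deshpande and Rademacher, 2010). For the one-sided approximation $CC^\dagger K$, Guruswami and Sinop (2012) bounded its expected error ratio by $(c+1)/(c+1-k)$. Boutsidis et al. (2014) gave the one-sided lower bound $\frac{n-c}{n-k}(1+\frac kc)$. Dereziński et al. (2020) obtained bounds that depend on the spectrum, and Epperly and Webber (2026) gave sharp bounds for approximations based on random embeddings. None of these results includes a shift.

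SS was inspired by the matrix ridge approximation of Zhang (2014). Mitz and Shkolnisky (2020) later placed it in a perturbation framework. Work on reading few entries of an SPSD matrix (Musco and Woodruff, 2017; Bakshi et al., 2020) produces rank-$k$ approximations with ratio $1+\epsilon$. We know of no earlier lower bound for SS, and of no guarantee that it reaches ratio one with $o(\sqrt{nk})$ columns.

Our upper bound uses the symmetric polynomial calculations of Deshpande et al. and of Guruswami and Sinop. It also uses the random set of eigenvalues familiar from determinantal point processes (Kulesza and Taskar, 2012). The new step is to bound the two-sided error and the gain from the shift jointly over all spectra.

### 5.2 Optimal Column Selection for the SS Model

**Algorithm 1 (SS with Volume Sampling).**

1. If $\operatorname{rank}(K)\le c$, select $c$ columns that span the range of $K$. Otherwise select $c$ columns by volume sampling.
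2. Return the SS approximation built from these columns, with $\bar\delta=0$.

**Theorem 3 (Upper Bound).** *For every $n\times n$ SPSD matrix $K$ and all $1\le k<c<n$, the output $\tilde K$ of Algorithm 1 satisfies*
$$\mathbb E\|K-\tilde K\|_F^2\;\le\;\max\{\rho,\tfrac12\}\,\|K-K_k\|_F^2 .$$

The proof is in Appendix C. The algorithm does not use $k$, so the bound holds for all $k<c$ at once. The maximum equals $\rho$ whenever $c\le n/9$.

Combining the three theorems gives the following corollary, proved in Appendix D.

**Corollary 4 (The Cube-Root Law).** *For $\epsilon\ge0$, let $m_\star>0$ solve*
$$\frac{2k}{m_\star}=\epsilon+2\sqrt{\frac{m_\star}{n}} .$$
*Thus $m_\star=\Theta(\min\{k/\epsilon,\ n^{1/3}k^{2/3}\})$, and $m_\star=n^{1/3}k^{2/3}$ when $\epsilon=0$.*

1. *With $\min\{n,\,k+\lceil m_\star\rceil\}$ columns, Algorithm 1 has expected error ratio at most $1+\epsilon$.*
2. *As $\epsilon\to0$ and $k/n\to0$, at least $(1-o(1))m_\star$ columns are needed to guarantee ratio $1+\epsilon$. This holds for all approximations in Theorem 1 in which $D$ has $o(n^{5/3}k^{1/3}/\log(n/k))$ nonzero off-diagonal entries.*
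3. *As $k/c\to0$ and $c/n\to0$, both $R$ and $\bar R$ equal $1+(2+o(1))\frac kc-(2+o(1))\sqrt{\frac cn}$.*
4. *For $2\le c<n$, we have $R(n,1,c)\le1$ if and only if $n\le c^3-c^2+c$.*
5. *In the regime of Theorem 2(2), $R=\rho+o(1)$ provided $\rho\ge1/2$.*

Part 2 shows that the $O(k/\epsilon)$ column bound of WLZ for SS (their Corollary 10) has the optimal order for small $\epsilon\ge(k/n)^{1/3}$. Part 1 shows that below this accuracy, the number of columns needed for ratio $1+\epsilon$ grows by at most a constant factor. Part 3 shows that the initial shift has no leading-order effect on the worst case, although it can help greatly on individual matrices.

### 5.3 Discussions

The sparsity allowed in part 2 is optimal up to the logarithm. Correcting the $s$ largest entries of the residual multiplies the squared error by at most $1-s/n^2$. Since $\max\{\rho,1/2\}\le a$, ratio one is then attained with $k+\lceil2kn^2/s\rceil$ columns. This beats the cube-root law once $s\gg n^{5/3}k^{1/3}$.

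Three questions remain. Volume sampling is more expensive than the adaptive sampling algorithms of WLZ, and we do not know whether those algorithms attain the same bound. We have not determined $R$ when $\rho<1/2$. Finally, Theorem 1 does not cover MEKA (Si et al., 2014), whose basis vectors are truncated columns.

## 6 Conclusions

One scalar shift reduces the number of columns needed to match the truncated SVD from at least about $\sqrt{2nk}$ to $(1+o(1))n^{1/3}k^{2/3}$, with no assumption on the spectrum. The leading constant is optimal. It cannot be improved by a better choice of columns, an initial shift, a full diagonal correction, or a sparse correction that fits in the $O(nc)$ memory of the model.

## Appendix A. Proof of Theorem 1

Fix $\eta\in(0,1/100]$, to be chosen in terms of $\theta$, and take $\zeta$ sufficiently small in terms of $\eta$. Put
$$r=\lceil\sqrt{nc}\,\rceil,\qquad d=\lceil2\sqrt\zeta\,n\rceil .$$
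As $\zeta\to0$, the ratios $r/n$, $d/n$ and $c\log(en/c)/r$ tend to zero uniformly over $1\le c\le\zeta n$.

### A.1 Key Lemmas

**Lemma 5.** *There is $\Gamma\in\{\pm1\}^{n\times r}$ whose first column is $\mathbf 1$ and which has the following properties, where $W=\Gamma\Gamma^T$.*

- *(a) $\|\Gamma^T\Gamma/n-I_r\|_2\le\eta$.*
- *(b) If $|S|=c$ and $\Gamma_S=[H,G]$ with $H\in\mathbb R^{c\times k}$, then $GG^T\succeq(1-\eta)rI_c$.*
- *(c) If $|T|\le d$, then $\|\Gamma_T\|_2^2\le\eta^2n$.*
- *(d) Every set $\Omega$ of positions satisfies $\|W|_\Omega\|_F^2\le nr^2+4rn^2\phi(|\Omega|/n^2)$.*

*Proof.* Choose the signs independently and uniformly. For an $N\times l$ random sign matrix $A$, the eigenvalues of $(A^TA)^{1/2}$ lie within $C_0(\sqrt l+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$. Here $C_0$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1). Apply this bound:

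- to $\Gamma$, with $t^2=3$;
- to each $G^T$, with $t^2=3+c\log(en/c)$;
- to each $\Gamma_T$ with $|T|=d$, with $t^2=3+d\log(en/d)$.

For small $\zeta$, union bounds show that each of (a), (b) and (c) fails with probability at most $2e^{-3}<0.1$.

For $i\ne j$, the entry $W_{ij}$ is a sum of $r$ independent signs. If $z$ is an independent standard Gaussian, then
$$\mathbb E e^{W_{ij}^2/(4r)}=\mathbb E e^{zW_{ij}/\sqrt{2r}}\le\mathbb Ee^{z^2/4}=\sqrt2 .$$
Hence $\sum_{i\ne j}e^{W_{ij}^2/(4r)}\le3n^2$ with probability greater than $1/2$. On this event, Jensen's inequality bounds the sum of squares of any $s$ off-diagonal entries by $4rs\log(3n^2/s)$. The diagonal contributes at most $nr^2$, so (d) holds.

All four properties hold together with positive probability. They are invariant under changing the sign of a row, so we can make the first column $\mathbf 1$. ∎

The next lemma gives the cost of estimating the top $k$ directions.

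**Lemma 6.** *Let $\Lambda=\Lambda_1\oplus I_{r-k}$, where $\Lambda_1$ is diagonal with entries at least $M=2\sqrt r/\eta$. For every $|S|=c$ and every $U$, the matrix $\Delta=\Lambda-\Lambda\Gamma_S^TU\Gamma_S\Lambda$ satisfies*
$$\|\Delta\|_F^2\ge r-c-k+2(1-\eta)^3\,\frac{rk}{c}.$$

*Proof.* Partition $\Delta$ into blocks conformally with $\Lambda$. The claimed bound is at most $3r$, so we may assume $\|\Delta_{11}\|_F\le2\sqrt r=\eta M$.

If $\Gamma_S\Lambda v=0$, then $\Delta v=\Delta^Tv=\Lambda v$. Write $\Gamma_S=[H,G]$. Taking $v=(0,w)$ with $Gw=0$ shows that $\Delta_{22}$ fixes a subspace of dimension $r-k-c$. Thus $\|\Delta_{22}\|_F^2\ge r-k-c$.

Now let $N=G^\dagger H$. By (b), we have $GN=H$ and $\|N\|_F^2\le ck/((1-\eta)r)$. The columns of $\begin{bmatrix}\Lambda_1^{-1}\\-N\end{bmatrix}$ lie in the kernel of $\Gamma_S\Lambda$, so
$$\Delta_{11}\Lambda_1^{-1}-\Delta_{12}N=I_k .$$
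Since $|\operatorname{tr}(\Delta_{11}\Lambda_1^{-1})|\le\eta\sqrt k\le\eta k$, taking traces gives $\|\Delta_{12}\|_F\|N\|_F\ge(1-\eta)k$. Therefore $\|\Delta_{12}\|_F^2\ge(1-\eta)^3rk/c$. The same argument applied to $\Delta^T$ bounds $\Delta_{21}$. Adding the three bounds proves the lemma. ∎

The last lemma shows that this cost remains when a sparse set of entries is ignored.

**Lemma 7.** *Let $X\in\mathbb R^{r\times r}$ have rank at most $2c$, let $g=\|I+X\|_F^2-r$, and let $|\Omega|\le d^2$. Then*
$$\big\|(\Gamma(I+X)\Gamma^T)|_{\Omega^c}\big\|_F^2\ge\|W\|_F^2+n^2\big[(1-26\eta)g-110\eta c\big]-(1+\eta)\|W|_\Omega\|_F^2 .$$

*Proof.* Put $Y=\Gamma X\Gamma^T$, $\Sigma=\Gamma^T\Gamma/n$ and $\xi=\|X\|_F$. The nuclear norm of $X$ is at most $\sqrt{2c}\,\xi$. Since $g=2\operatorname{tr}X+\xi^2$, we get $\xi^2\le g+\xi^2/2+4c$, that is,
$$\xi^2\le2g+8c. \tag{3}$$

By (a), $\|\Sigma^2-I\|_2\le3\eta$ and $\|Y\|_F^2\ge(1-2\eta)n^2\xi^2$. Also $\langle W,Y\rangle=n^2\operatorname{tr}(\Sigma^2X)$. Hence
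$$\|W+Y\|_F^2-\|W\|_F^2\ge n^2\big[g-6\eta\sqrt{2c}\,\xi-2\eta\xi^2\big]\ge n^2\big[g-5\eta\xi^2-6\eta c\big]. \tag{4}$$

Next we bound $Y$ on $\Omega$. Let $T$ be the set of rows that contain more than $d$ positions of $\Omega$. Then $|T|\le d$. By (a) and (c), these rows contribute at most
$$\|\Gamma_TX\Gamma^T\|_F^2\le2\eta^2n^2\xi^2$$
to $\|Y|_\Omega\|_F^2$. By (c), any other row $i$ contributes at most $\eta^2n\|(\Gamma X)_{\{i\}}\|_2^2$. These contributions also sum to at most $2\eta^2n^2\xi^2$. Therefore
$$\|(W+Y)|_\Omega\|_F^2\le(1+\eta)\|W|_\Omega\|_F^2+(1+\eta^{-1})\|Y|_\Omega\|_F^2\le(1+\eta)\|W|_\Omega\|_F^2+8\eta n^2\xi^2 .$$
Subtract this from (4) and apply (3). ∎

### A.2 Proof of the Theorem

**The matrix.** Take $\Lambda_1=\operatorname{diag}(M+M',M,\dots,M)$ with $M'>0$, and set
$$K=\Gamma\Lambda\Gamma^T+I_n=M'\mathbf 1\mathbf 1^T+B .$$
The matrix $B$ is positive definite, has constant diagonal, and does not depend on $M'$.

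For large $M'$, the matrix with entries $L_{ij}=\log(1+B_{ij}/M')$ is positive definite, because $M'L\to B$. Write $L_{ij}=\langle x_i,x_j\rangle$. Then
$$\exp(-\|x_i-x_j\|_2^2/2)=\exp(L_{ij}-L_{11})=K_{ij}/K_{11}.$$
So $K$ is a positive multiple of a Gaussian kernel matrix. The assertion is scale invariant, and it suffices to prove it for $K$.

Since $K-(W+I)$ has rank at most $k$,
$$0<\|K-K_k\|_F^2\le\tau:=\|W+I\|_F^2=\|W\|_F^2+2nr+n .$$
By (a), $\tau=(1+O(\eta))n^2r$. Here and below, the implied constants are absolute.

**The error.** Let $S$ index the selected columns. Let $\Omega$ consist of the diagonal, the rows and columns indexed by $S$, and the support of $D$. Then $|\Omega|\le3nc+\nu n^2\le d^2$.

Outside the rows in $S$, the matrix $\bar C$ agrees with $\Gamma\Lambda\Gamma_S^T$. Thus, outside $\Omega$, the residual $E=K-\bar CU\bar C^T-D$ agrees with $\Gamma\Delta\Gamma^T$, where $\Delta$ is as in Lemma 6. The matrix $\Delta-I$ has rank at most $k+c\le2c$. Lemmas 5(d), 6 and 7 give
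$$\frac{\|E\|_F^2-\tau}{n^2r}\ge(1-26\eta)\Big[2(1-\eta)^3\frac kc-\frac{c+k}{r}\Big]-110\eta\frac cr-(1+\eta)\Big[\frac rn+4\phi\Big(\frac{3c}{n}\Big)+4\phi(\nu)\Big]-\frac3n .$$
For small $\zeta$ we have
$$\frac cr\le\sqrt{\frac cn},\qquad \frac kr\le\eta\frac kc,\qquad \frac rn\le(1+\eta)\sqrt{\frac cn},\qquad \phi\Big(\frac{3c}n\Big)+\frac3n\le\eta\sqrt{\frac cn}.$$
It follows that
$$\frac{\|E\|_F^2}{\|K-K_k\|_F^2}\ge\frac{\|E\|_F^2}{\tau}\ge1+(2-O(\eta))\frac kc-(2+O(\eta))\sqrt{\frac cn}-(4+O(\eta))\phi(\nu).$$
Choosing $\eta$ to be a small multiple of $\theta$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Key Lemma

We generalize the spiked instance of WLZ and pad it with zeros.

**Lemma 8.** *Let $1\le x\le n-c$ be an integer and let $r=c+x$. Let $H\in\mathbb R^{r\times k}$ have orthonormal columns, with every $k$ rows linearly independent. Then*
$$R(n,k,c)\ge\frac1{x+m}\Big(x-\frac{x^2}{n-c}+2\min_{|S|=c}\operatorname{tr}\big[(H_S^TH_S)^{-1}-I_k\big]\Big).$$

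*Proof.* Let $A=I_r+MHH^T$ with $M>0$, and let $K=A\oplus0$. Then $\|K-K_k\|_F^2=x+m$. Replacing a selected zero column by a new nonzero one cannot increase the error, so assume $S\subseteq\{1,\dots,r\}$.

Let $Z$ hold the selected columns of $A$. Put $Q=I_r-ZZ^\dagger$, $N=H^TQH$ and $B=H_S^TH_S$. From $Z^TZ=I+(M^2+2M)H_SH_S^T$ and $Z^TH=(1+M)H_S$, we obtain
$$N=(I-B)\big(I+(M^2+2M)B\big)^{-1}.$$
By (2), the squared error equals
$$2\|QA\|_F^2-\|QAQ\|_F^2-\frac{(\operatorname{tr}QA)^2}{n-c}=x+2M(M+1)\operatorname{tr}N-M^2\|N\|_F^2-\frac{(x+M\operatorname{tr}N)^2}{n-c}.$$
As $M\to\infty$, we have $M^2N\to B^{-1}-I$ for each of the finitely many sets $S$. The lemma follows. ∎

### B.2 Proof of the Theorem

**Part 1.** Take $x=c(c-1)$ and $H=\mathbf 1/\sqrt r$. The trace in Lemma 8 equals $x/c$. The hypothesis gives $x/(n-c)<1/c$, so
$$R(n,1,c)\ge\frac{c}{c+1}\Big(1+\frac2c-\frac{x}{n-c}\Big)>1 .$$

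**Part 2.** Let $y=\sqrt{b\rho}$, so that $y^2/b+2y=a$. For $k\le n/3$ we have $1/b+2=1+(n-k)/m\ge a$, and hence $y\le1$. Take $x=\lfloor(n-c)y\rfloor$, which is of order $n$.

Let $H$ be the first $k$ columns of a Haar random matrix in $SO(r)$. Almost surely, every $k$ of its rows are independent. We claim that, with probability tending to one,
$$\min_{|S|=c}\operatorname{tr}(H_S^TH_S)^{-1}\ge k+kx/m-o(k). \tag{5}$$

First fix $S$. The matrix $H$ has the law of $G(G^TG)^{-1/2}$, where $G$ is an $r\times k$ standard Gaussian matrix. In this representation,
$$\operatorname{tr}(H_S^TH_S)^{-1}=k+\operatorname{tr}\big[(G_S^TG_S)^{-1}G_{S^c}^TG_{S^c}\big].$$
We use three standard limits in probability, which follow from the Bai–Yin and Marchenko–Pastur laws (see Bai and Silverstein, 2010):
$$\sigma_{\min}(G_S)=\sqrt c-\sqrt k+o(\sqrt n),\qquad \|G\|_2=\sqrt r+\sqrt k+o(\sqrt n),\qquad \operatorname{tr}(G_S^TG_S)^{-1}=\frac km+o(1).$$
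Given $G_S$, the trace involving $G_{S^c}$ has mean $x\operatorname{tr}(G_S^TG_S)^{-1}$ and variance $2x\|(G_S^TG_S)^{-1}\|_F^2$. This variance is $O(1)$ with probability tending to one. So, with probability tending to one,
$$\operatorname{tr}(H_S^TH_S)^{-1}=k+kx/m+o(k)\qquad\text{and}\qquad\sigma_{\min}(H_S)\ge\sigma_0,$$
for a constant $\sigma_0>0$.

Now define
$$f_S=\sum_{j=1}^k\max\{\sigma_j(H_S),\sigma_0\}^{-2}\le\operatorname{tr}(H_S^TH_S)^{-1}.$$
The preceding estimates give $\mathbb Ef_S\ge k+kx/m-o(k)$, and this expectation does not depend on $S$. By Mirsky's inequality, $f_S$ is $2\sigma_0^{-3}\sqrt k$-Lipschitz in the Frobenius norm.

An $L$-Lipschitz function on $SO(r)$ falls $t$ below its mean with probability at most $\exp(-(r-2)t^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). For $t=k^{3/4}$ this probability is $\exp(-\Omega(r\sqrt k))$. A union bound over at most $2^r$ sets proves (5).

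Finally, Lemma 8 gives
$$R\ge\frac{x}{x+m}\Big(a-\frac x{n-c}\Big)-o(1)=\frac{y(a-y)}{y+b}-o(1)=\rho-o(1),$$
where the last step uses $a-y=\rho+y$ and $y^2=b\rho$. ∎

## Appendix C. Proof of Theorem 3

If $\operatorname{rank}(K)\le c$, the error is zero. Assume otherwise, and let all eigenvalue indices range over the positive eigenvalues.

Let $J$ be a random $c$-subset of these indices, with probability proportional to $\prod_{j\in J}\lambda_j^2$. Define
$$p_i=\mathbb P(i\in J)\in(0,1),\qquad q_i=1-p_i,\qquad X=\sum_{j\in J}\lambda_j,\qquad \psi(\lambda)=\lambda^2-1-2\log\lambda .$$
We write $e_l$ for the $l$th elementary symmetric polynomial.

### C.1 Key Lemmas

The first lemma reduces the theorem to an inequality about eigenvalues.

**Lemma 9.** *For every real $\delta$,*
$$\mathbb E\|K-\tilde K\|_F^2\le\sum_iq_i(\lambda_i^2-2\delta\lambda_i)+\operatorname{Var}X+(n-c)\delta^2 .$$

*Proof.* Let $V$ be an orthonormal basis of the sampled columns, and let $A=V^TKV$. Then
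$$\det(I+zA)=\frac{\det(C^T(I+zK)C)}{\det(C^TC)}.$$
The numerator is a principal $c\times c$ minor of $K^2+zK^3$, and it vanishes when $C$ is rank deficient. Summing over all column sets gives
$$\mathbb E\det(I+zA)=\frac{e_c\big((\lambda_i^2+z\lambda_i^3)_i\big)}{e_c\big((\lambda_i^2)_i\big)}=\mathbb E\prod_{j\in J}(1+z\lambda_j).$$
Comparing the coefficients of $z$ and $z^2$ yields
$$\mathbb E\operatorname{tr}A=\mathbb EX,\qquad \mathbb E\big[(\operatorname{tr}A)^2-\|A\|_F^2\big]=\mathbb EX^2-\sum_ip_i\lambda_i^2 .$$
Since $\mathbb E(\operatorname{tr}A)^2\ge(\mathbb EX)^2$, we get $\mathbb E\|A\|_F^2\ge\sum_ip_i\lambda_i^2-\operatorname{Var}X$. Now take expectations in (2) at the fixed value $\delta$. ∎

**Lemma 10.** *The following statements hold.*

- *(a) If $\lambda_i\ge\lambda_j$, then $\lambda_i^2q_i/p_i\le\lambda_j^2q_j/p_j$.*
- *(b) $\operatorname{Var}X\le\sum_ip_iq_i\psi(\lambda_i)$.*
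- *(c) $2\sum_{i\le k}q_i\lambda_i^2\le(a-1)\sum_{i>k}q_i\lambda_i^2$.*

*Proof.* Put $z_i=\lambda_i^2$. For $i\ne j$, let $E_l$ be $e_l$ evaluated on the variables other than $z_i$ and $z_j$. Newton's inequalities give $E_{c-1}^2\ge E_{c-2}E_c$.

(a) We have
$$\frac{z_iq_i}{p_i}=\frac{E_c+z_jE_{c-1}}{E_{c-1}+z_jE_{c-2}}.$$
The right side is nondecreasing in $z_j$, and replacing $z_j$ by $z_i$ turns it into $z_jq_j/p_j$.

(b) Let $\omega_{ij}=p_ip_j-\mathbb P(i,j\in J)$. Expanding gives
$$\omega_{ij}=\frac{z_iz_j(E_{c-1}^2-E_{c-2}E_c)}{e_c(z)^2}\ge0 .$$
Because $|J|$ is constant, $\sum_{j\ne i}\omega_{ij}=p_iq_i$ and $\operatorname{Var}X=\sum_{i<j}\omega_{ij}(\lambda_i-\lambda_j)^2$. The claim follows from
$$\psi(\lambda)+\psi(\mu)-(\lambda-\mu)^2=2\big(\lambda\mu-1-\log(\lambda\mu)\big)\ge0 .$$

(c) Let $\gamma=e_{c+1}(z)/e_c(z)$. The quantity $q_iz_ie_c(z)$ is the sum of the monomials of $e_{c+1}(z)$ that contain $z_i$. Thus $q_iz_i\le\gamma$ and $\sum_iq_iz_i=(c+1)\gamma$. The sum over $i\le k$ is at most $k\gamma$, so the sum over $i>k$ is at least $(m+1)\gamma$. ∎

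The final lemma treats one eigenvalue at a time. Its second inequality is tight at $\lambda=1$ when $\alpha+2y=a$, which corresponds to the flat tail of the hard instances.

**Lemma 11.** *Let $\alpha\ge1/2$ and $y>0$ satisfy $\alpha+2y\ge a\ge1$. Let $\lambda>0$ and $p,q\ge0$ satisfy $p+q=1$ and*
$$(\lambda-1)(\alpha p-y\lambda^2q)\ge0. \tag{6}$$
*Then $f=q(\lambda^2-2y\lambda)+pq\psi(\lambda)$ satisfies*
$$f\le2q\lambda^2\qquad\text{and}\qquad f+(a-1)q\lambda^2+\alpha p\le\alpha\lambda^2 .$$

*Proof.* We begin with two bounds on $\psi$. The first is
$$\psi(\lambda)\le\frac{(\lambda-1)^2(4\lambda+2)}{3\lambda}=\frac{4\lambda^3-6\lambda^2+2}{3\lambda}. \tag{7}$$
Indeed, the right side minus the left vanishes at $1$ and has derivative $2(\lambda-1)^3/(3\lambda^2)$.

For the second, put $w=\alpha+y\lambda^2$ and $h=(\lambda-1)^2(\lambda+2)/\lambda$. We claim that
$$\psi(\lambda)\le wh. \tag{8}$$
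If $\lambda^2\ge2$, then $w\ge1$ and $h-\psi=2(\log\lambda-1+1/\lambda)\ge0$. If $\lambda^2\le2$, then
$$w=\Big(1-\frac{\lambda^2}2\Big)\alpha+\frac{\lambda^2}2(\alpha+2y)\ge\frac{\lambda^2+2}{4}.$$
In this case (8) follows from (7) and
$$3(\lambda+2)(\lambda^2+2)-4(4\lambda+2)=(3\lambda-2)^2+\lambda(3\lambda^2-3\lambda+2)>0 .$$

*First inequality.* It suffices to show $p\psi(\lambda)\le\lambda^2+2y\lambda$. For $\lambda\ge1$, this holds because $\psi(\lambda)\le\lambda^2$. For $\lambda<1$, (6) gives $p\le2y\lambda^2$ and (7) gives $\psi(\lambda)\le2/(3\lambda)$. Hence $p\psi(\lambda)\le4y\lambda/3$.

*Second inequality.* Since $a\le\alpha+2y$, it suffices to show $pq\psi(\lambda)\le L$, where
$$L=\alpha\lambda^2-\alpha p-(\alpha+2y)q\lambda^2+2yq\lambda=(\lambda-1)\big[\alpha p(\lambda+1)-2yq\lambda\big].$$
At $\lambda=1$ both sides vanish.

If $\lambda>1$, then (6) says $y\lambda^2q\le\alpha p$, which is equivalent to $qw\le\alpha$. Therefore
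$$L\ge\alpha p(\lambda-1)(\lambda+1-2/\lambda)=\alpha ph\ge pq\,wh .$$
If $\lambda<1$, then (6) says $\alpha p\le y\lambda^2q$, which is equivalent to $pw\le y\lambda^2$. Therefore
$$L\ge yq\lambda(1-\lambda)(2-\lambda-\lambda^2)=y\lambda^2qh\ge pq\,wh .$$
In both cases (8) completes the proof. ∎

### C.2 Proof of the Theorem

Let $\alpha=\max\{\rho,1/2\}$ and $y=\sqrt{b\alpha}$. By (1),
$$\alpha+2y\ge a,\qquad (n-c)y^2=m\alpha .$$

We first scale $K$ so that (6) holds for every eigenvalue. Put
$$u_i=\lambda_i\sqrt{\frac{yq_i}{\alpha p_i}},\qquad t=\max_i\min\{\lambda_i,u_i\}>0,$$
and let $j$ attain the maximum. If $\lambda_i>t$, then $u_i\le t$ by the definition of $t$. If $\lambda_i<t$, then $\lambda_i<\lambda_j$, and Lemma 10(a) gives $u_i\ge u_j\ge t$.

Replacing $K$ by $K/t$ changes neither the sampling distribution nor the error ratio. So we may assume $t=1$, and then every triple $(\lambda_i,p_i,q_i)$ satisfies (6). Let $f_i$ be the corresponding value of $f$ in Lemma 11.

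Lemma 9 with $\delta=y$, together with Lemma 10(b), gives
$$\mathbb E\|K-\tilde K\|_F^2\le\sum_if_i+m\alpha .$$
The first inequality of Lemma 11 and Lemma 10(c) give $\sum_{i\le k}f_i\le(a-1)\sum_{i>k}q_i\lambda_i^2$. Also $m\le\sum_{i>k}p_i$, because the $p_i$ sum to $c$. The second inequality of Lemma 11 now yields
$$\mathbb E\|K-\tilde K\|_F^2\le\sum_{i>k}\big[f_i+(a-1)q_i\lambda_i^2+\alpha p_i\big]\le\alpha\sum_{i>k}\lambda_i^2 .$$
This proves the theorem. ∎

## Appendix D. Proof of Corollary 4

Let $m_0=\min\{2k/\epsilon,\,n^{1/3}k^{2/3}\}$. Comparing the two sides of the defining equation at $m_0$ and at $m_0/2$ shows that $m_0/2\le m_\star\le m_0$.

**Part 1.** With $n$ columns the error is zero. Otherwise $m\ge m_\star$, so
$$\rho+2\sqrt{b\rho}=a\le1+\epsilon+2\sqrt{m/n}\le(1+\epsilon)+2\sqrt{b(1+\epsilon)} .$$
Hence $\rho\le1+\epsilon$, and Theorem 3 applies.

**Part 2.** Fix $\theta\in(0,1)$ and let $c=\lfloor(1-\theta)m_\star\rfloor$. Then $k/c\to0$ and $c/n\to0$, so Theorem 1 eventually applies. We have
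$$(2-\theta)\frac kc\ge(2+\theta+\theta^2)\frac k{m_\star},\qquad \epsilon+(2+\theta)\sqrt{\frac cn}\le(2+\theta)\frac k{m_\star}.$$
The error ratio is therefore at least $1+\epsilon+\theta^2k/m_\star-5\phi(\nu)$. Here $k/m_\star\ge(k/n)^{1/3}$, while the sparsity assumption gives $\phi(\nu)=o((k/n)^{1/3})$. So the ratio eventually exceeds $1+\epsilon$. Using fewer columns cannot help, since $U$ can be padded with zeros.

**Part 3.** Here $\rho\to1$, so
$$\rho=a-2\sqrt{b\rho}=1+(2+o(1))\frac kc-(2+o(1))\sqrt{\frac cn}.$$
Theorem 3 gives $\bar R\le R\le\rho$. Theorem 1 with $\nu=0$ gives the matching lower bound on $\bar R$.

**Part 4.** For $k=1$, the condition $\rho\le1$ is equivalent to $a\le1+2\sqrt b$, that is, to $n-c\le c^2(c-1)$. Apply Theorem 3 and Theorem 2(1).

**Part 5.** Combine Theorem 3 with Theorem 2(2). ∎
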